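# Stably identifiable latent bandits: Exact exponents and a capacity threshold for Gaussian cohorts

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable latent bandits learn an encoder by classifying which patient produced each measurement. An exact minimizer of the classification loss recovers an $n$-dimensional latent state, up to an affine map, from $n+1$ patients. We determine how accurately the loss must be minimized for this guarantee to survive. Our setting has standard Gaussian patient states, Gaussian noise of fixed variance $\sigma^2$, unrestricted encoders with $n$ outputs, and $Q=e^{\alpha n+o(n)}\ge n+2$ patients, with $n\to\infty$. There is a phase transition at the Shannon capacity $C=\frac12\log(1+\sigma^{-2})$. For $\alpha>C$, an inverse-polynomial excess loss forces approximate affine recovery. For $\alpha<C$, the excess loss must be exponentially small, and we find the exact exponent. It equals $1/\sigma^2$ for subexponential cohorts. At any smaller exponent, a cohort-dependent, nearly isometric distortion of the true encoder makes the context-greedy bandit settle on the worse of two treatments for almost all new patients.

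## 1 Introduction

A patient with a chronic disease can try only a few of the available treatments, so much of the information needed to choose among them has to come from earlier patients. Balcıoğlu et al. [2024] propose a way to extract it. They adapt time-contrastive learning [Hyvärinen and Morioka, 2016] to patients who differ in a latent mean. They prove that the optimal encoder inverts the measurement process up to an affine map, and that a greedy bandit with a correct model has constant regret. The extended version of their work also bounds regret when the learned model has a given uniform error [Balcıoğlu et al., 2026]. Training, however, controls a loss, and it never minimizes that loss exactly.

Several works study approximate identifiability. Lyu and Fu [2022] give finite-sample bounds for contrastive nonlinear ICA. Buchholz and Schölkopf [2024] and Nelson et al. [2026] obtain approximate recovery for maps close to local isometries. On the negative side, Saunshi et al. [2022] show that a small contrastive loss says little when the views of different instances do not overlap. Closest to our examples, Nielsen et al. [2025] construct softmax models that are arbitrarily close in KL divergence and have dissimilar representations. It is therefore known that identifiability can be unstable. To our knowledge, neither the exact rate of instability nor the cohort size that removes it has been determined. How small must the excess loss be, and how many patients are needed, before it certifies the encoder?

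**Contributions.** We answer both questions for the Gaussian population used in the experiments of Balcıoğlu et al. [2024], at fixed noise and growing dimension. (1) Below capacity, we construct bad encoders with exponentially small excess loss. There are two exponents: one for recovery on new patients, and a strictly larger one for recovery on new and training patients by a common affine map. (2) We prove that both exponents are optimal, and that stability is polynomial above capacity. These guarantees cover all measurable encoders with $n$ outputs and all classifier weights. (3) We show that the second example gives Greedy1 linear regret. (4) We show that the first exponent also determines how many logged visits any method needs to recommend a treatment from contexts, when the mixing is one of two candidates that may depend on the cohort.

## 2 Stably identifiable latent bandits

A patient has a fixed state $z\in\mathbb R^n$. Each visit produces a context $X_t$, and treatment $a$ produces a reward with mean $\theta_a^\top z$. The observational data come from a *cohort* of $Q$ patients.

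**Assumption 1.** *(a) The contexts of a patient with state $z$ are*

$$X_t=g(Y_t),\qquad Y_t=z+\sigma G_t,$$

*where the $G_t$ are independent $\mathcal N(0,I_n)$ vectors and the mixing $g$ is a smooth bijection of $\mathbb R^n$. (b) The cohort states $z_1,\dots,z_Q$ and the states of new patients are independent $\mathcal N(0,I_n)$ vectors. (c) The noise level $\sigma>0$ is fixed, $n\to\infty$, $Q\ge n+2$, and $n^{-1}\log Q\to\alpha\in[0,\infty)$.*

Logarithms are natural. A statement holds for a *typical cohort* if its probability over $z_1,\dots,z_Q$ tends to one. Put $\rho=1+\sigma^2$. Given the cohort, the laws of $Y$ for training patients, for new patients, and for an equal mixture of the two are

$$P_{\rm old}=\frac1Q\sum_q\mathcal N(z_q,\sigma^2I),\qquad P_{\rm new}=\mathcal N(0,\rho I),\qquad P_{\rm all}=\frac{P_{\rm old}+P_{\rm new}}2 .$$

### 2.1 Identifiability

We describe an encoder $h$ through $f=h\circ g$, so that the true encoder corresponds to $f(y)=y$. A *model* consists of a Borel map $f:\mathbb R^n\to\mathbb R^n$ and weights $W_q\in\mathbb R^n$, $b_q\in\mathbb R$. Its prediction of the patient label, and the true posterior, are

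$$\hat p(q\mid y)\propto e^{W_q^\top f(y)+b_q},\qquad p(q\mid y)\propto e^{-|y-z_q|^2/2\sigma^2}.$$

With unlimited visits per patient, the excess of its cross-entropy over the optimum is

$$\mathcal E=\int \mathrm{KL}\big(p(\cdot\mid y)\,\|\,\hat p(\cdot\mid y)\big)\,dP_{\rm old}(y).$$

We measure the failure of affine recovery under a law $P$ by

$$D_P(f)=\inf_\Phi\int\min\{1,\,|\Phi(f(y))-y|\}\,dP(y),$$

where $\Phi$ ranges over invertible affine maps. We write $D_{\rm new}$ and $D_{\rm all}$ for the two cases of interest. The second matters because the reward model is fitted on the cohort and then applied to new patients, so one affine map has to serve both groups.

To define the exponents, put $v_*=\sigma^2/\rho$. For $v\in[v_*,1]$ let

$$r(v)=\tfrac12\big(v-1-\log v+\rho(1-v)^2\big),\qquad d(v)=\frac{\rho v^2+v-\sigma^2}{2\sigma^2}.$$

The function $r$ decreases strictly from $C=\frac12\log(\rho/\sigma^2)$ to $0$. For $\alpha\le C$, let $v_\alpha$ solve $r(v_\alpha)=\alpha$, and set

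$$E_2=d(v_\alpha),\qquad E_1=E_2-(C-\alpha). \tag{1}$$

For $\alpha<C$ we have $0<E_1<E_2$ (see Appendix A.1), and both exponents vanish at $\alpha=C$. At $\alpha=0$ they are $E_2=\sigma^{-2}$ and $E_1=\sigma^{-2}-C$.

Let $H$ be the half-turn that changes the signs of the first two coordinates. A *$(1+\epsilon)$-isometry* is a smooth diffeomorphism of $\mathbb R^n$ such that it and its inverse are $(1+\epsilon)$-Lipschitz.

**Theorem 1** (Lower bounds below capacity). *Suppose Assumption 1 holds with $\alpha<C$, and let $\epsilon>0$. There is $c>0$ such that a typical cohort admits the following models.*

*(a) A model with $\mathcal E\le e^{-n(E_1-\epsilon)}$ and $D_{\rm new}(f)\ge c$. Its encoder is constant on a set of $P_{\rm new}$-probability at least $1-e^{-cn}$.*

*(b) A model with $\mathcal E\le e^{-n(E_2-\epsilon)}$ and $D_{\rm all}(f)\ge c$. Here $f$ is a $(1+\epsilon)$-isometry that preserves norms and volume, and*

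$$P_{\rm new}\big(f(y)=y\big)\ge1-e^{-cn},\qquad P_{\rm old}\big(f(y)=Hy\big)\ge1-e^{-cn}.$$

**Theorem 2** (Matching upper bounds). *Suppose Assumption 1 holds, and let $\epsilon>0$. There is $c>0$ such that, for a typical cohort, every model satisfies the following.*

*(a) If $\alpha\le C$ and $\mathcal E\le e^{-n(E_1+\epsilon)}$, then $D_{\rm new}(f)\le e^{-cn}$.*

*(b) If $\alpha\le C$ and $\mathcal E\le e^{-n(E_2+\epsilon)}$, then $D_{\rm all}(f)\le e^{-cn}$.*

*(c) If $\alpha>C$, then $D_{\rm all}(f)\le n^7\sqrt{\mathcal E}+e^{-cn}$.*

The proofs are in Appendices A.2 and A.3. They treat the cohort as a random code for the Gaussian channel [Shannon, 1948]. Below capacity, the contexts of new patients lie where the cohort has mass about $e^{-nE_1}$, so the loss barely sees them. The cohort's own contexts are constrained even less. There one patient dominates the posterior, and the competing patients, whose logits locate $y$, have total probability about $e^{-nE_2}$. At accuracies between the two thresholds, the encoder must be nearly affine on patients it has never seen, yet the same affine map can fail on its training patients.

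For Theorem 2 we cannot invert one matrix of classifier weights, as the exact proof does, because the informative patients change with $y$. Instead we build an affine chart near each typical context from $n+1$ nearby patients, and show that the charts agree along random paths.

### 2.2 Learning & inference

Consider two treatments with $\theta_\pm=\pm e_1$, assigned uniformly at random in the logs. With unlimited histories, the offline stage knows each cohort patient's mean rewards and mean features $\bar f(z_q)$, where $\bar f(z)=\mathbb E f(z+\sigma G)$. It fits $\hat\theta_\pm$ by least squares. For a new patient, Greedy1 plays the arm that maximizes $\hat\theta_a^\top\frac1t\sum_{s\le t}h(X_s)$.

**Corollary 1** (Greedy1 can have linear regret). *In the setting of Theorem 1, use the encoder of part (b). There is $c>0$ such that, for a typical cohort, the reward regression has mean squared residual at most $e^{-cn}$. Nevertheless, for all but an $e^{-cn}$ fraction of new states $z$, Greedy1 almost surely plays the worse arm at every sufficiently late round. Its regret per round tends to $2|e_1^\top z|$.*

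Corollary 1 concerns one training loss. The exponent $E_1$ limits every method, even in a much easier problem. Suppose the cohort states and reward parameters are known, and the mixing is one of two known candidates. A *rule* sees $N=QT_o$ logged visits, $T_o$ per patient, and $T$ contexts of a new patient, where $T\to\infty$ and $\log T=o(n)$. It then recommends an arm, without seeing that patient's rewards.

**Theorem 3** (Number of logged visits). *Suppose Assumption 1 holds with $\alpha<C$, and let $\epsilon>0$. For a typical cohort:*

*(a) If $N\le e^{n(E_1-\epsilon)}$, there are two $(1+\epsilon)$-isometries, chosen given the cohort, such that every rule recommends the worse arm with probability at least $\frac12-o(1)$ under one of these two mixings.*

*(b) If $N\ge e^{n(E_1+\epsilon)}$, then for every two candidate mixings, some rule recommends the better arm with probability $1-o(1)$ under both.*

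These results are proved in Appendices A.4 and A.5.

## 3 Discussion

Exact identifiability needs $n+1$ patients. Under Assumption 1, the threshold for identifiability at inverse-polynomial accuracy is $(1+\sigma^{-2})^{n/2+o(n)}$ patients. A polynomial increase in the cohort size leaves both exponents unchanged. Table 1 shows how they fall as the cohort grows exponentially.

Table 1: The exponents (1) for $\sigma=1$.

| $\alpha$ | $E_1$ | $E_2$ |
|---|---|---|
| 0 | 0.653 | 1 |
| 0.081 | 0.172 | 0.438 |
| $C\approx0.347$ | 0 | 0 |

In the unstable regime the optimal patient classifier is almost perfectly accurate, so high classification accuracy is no evidence of a good encoder. Fresh visits from the training patients are also a weak check, whereas the rewards of held-out patients expose the example of Corollary 1.

Our examples depend on the cohort, as trained encoders do. They rule out guarantees based on the loss alone, and guarantees that hold uniformly over mixings given the cohort. They do not rule out generalization within a small encoder class fixed in advance. We also make no regret claim for algorithms that use online rewards, such as Greedy2.

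Theorem 2 controls errors in probability. Under part (b), with high probability, every context in a subexponential sample is encoded with exponentially small error, but rare outliers remain possible. We leave open the behavior in the window around $\alpha=C$, the best power of $n$ in part (c), and non-Gaussian populations.

## References

A. Z. Balcıoğlu, E. Carlsson, and F. D. Johansson. Identifiable latent bandits: Combining observational data and exploration for personalized healthcare. *ICML Workshop on Foundations of Reinforcement Learning and Control*, 2024.

A. Z. Balcıoğlu, N. Mwai, E. Carlsson, and F. D. Johansson. Identifiable latent bandits: Leveraging observational data for personalized decision-making. arXiv:2407.16239, version of 2026.

S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

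S. J. Gortler, C. Gotsman, L. Liu, and D. P. Thurston. On affine rigidity. *Journal of Computational Geometry*, 4, 2013.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39, 1993.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56, 2010.

A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

F. John. Rotation and strain. *Communications on Pure and Applied Mathematics*, 14, 1961.

Q. Lyu and X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022.

N. Merhav. Statistical physics and information theory. *Foundations and Trends in Communications and Information Theory*, 6, 2010.

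W. Nelson, M. Fumero, T. Karaletsos, and F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.

B. M. G. Nielsen, E. Marconato, A. Dittadi, and L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. *NeurIPS*, 2025.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

N. Saunshi, J. Ash, S. Goel, D. Misra, C. Zhang, S. Arora, S. Kakade, and A. Krishnamurthy. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.

C. E. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 27, 1948.

## A Appendix

The positive constants $c,K$ may change from line to line. They depend only on $\sigma$, $\alpha$ and the fixed tolerances, and $n$ is always large. An event is *very likely* if its probability is at least $1-e^{-cn}$. We use two facts repeatedly.

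- A sum of $n$ i.i.d. copies of a fixed quadratic polynomial in Gaussian variables is very likely within $\eta n$ of its mean, for any fixed $\eta>0$. This is Chernoff's bound.
- If an event is very likely when the cohort is random, then it is very likely conditionally on a typical cohort. This is Markov's inequality.

Fix $\Lambda\ge1$ so large that $\max_q|z_q|\le\Lambda\sqrt n$ is very likely, and so is $|Y|\le\Lambda\sqrt n$ for $Y\sim P_{\rm new}$. Typical cohorts are taken to satisfy the first bound.

### A.1 Likelihood ratios of a random cohort

The density of $\mathcal N(z,\sigma^2I)$ with respect to $P_{\rm new}$ is

$$\ell(z,y)=\exp\Big(nC-\frac{|y-z|^2}{2\sigma^2}+\frac{|y|^2}{2\rho}\Big).$$

Thus $L(y)=Q^{-1}\sum_q\ell(z_q,y)$ equals $dP_{\rm old}/dP_{\rm new}$, and $p(q\mid y)=\ell(z_q,y)/(QL(y))$. For a typical cohort, differentiation in $y$ gives

$$|\nabla\log p(q\mid y)|\le\frac{2\Lambda\sqrt n}{\sigma^2}\ \text{ for all }y,\qquad |\nabla\log\ell(z_q,y)|\le\frac{4\Lambda\sqrt n}{\sigma^2}\ \text{ for }|y|\le3\Lambda\sqrt n. \tag{2}$$

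Let $\mu_{v,y}=\mathcal N((1-v)y,vI)$, and let $w_v(\cdot,y)$ be its density with respect to $\mathcal N(0,I)$. Completing the square shows that

$$w_v(z,y)=\frac{\ell(z,y)^t}{\Psi(y)},\qquad t=\sigma^2(v^{-1}-1),\qquad \Psi(y)=\mathbb E_{Z\sim\mathcal N(0,I)}\,\ell(Z,y)^t. \tag{3}$$

In particular $w_{v_*}=\ell$. If $Y\sim P_{\rm new}$ and $Z\mid Y\sim\mu_{v,Y}$, then $\mathbb E|Y-Z|^2=n(\rho v^2+v)$, and

$$\mathbb E\log w_v(Z,Y)=n\,r(v),\qquad \mathbb E\log\ell(Z,Y)=n\,(C-d(v)). \tag{4}$$

Both logarithms, and $\log\Psi(Y)$, are i.i.d. sums of the kind described above. By (4), $nE_1=\mathbb E\,\mathrm{KL}(\mu_{v_\alpha,Y}\|\mu_{v_*,Y})$, which is positive for $\alpha<C$. At $\alpha=0$ this is the lautum information of Palomar and Verdú [2008].

A *$\kappa$-frame* is a tuple $F=(q_0,\dots,q_n)$ of patients for which the matrix $Z_F$ with rows $(z_{q_i}-z_{q_0})^\top$, $1\le i\le n$, is invertible and $\|Z_F^{-1}\|\le\kappa$. A point $y$ is *$(M,\kappa)$-covered* if there is a random $\kappa$-frame $F$ with

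$$\Pr(q\in F)\le M\,\ell(z_q,y)/Q\qquad\text{for every }q. \tag{5}$$

We construct such frames by rejection sampling, as in channel simulation [Harsha et al., 2010].

**Lemma 1.** *Let $Y\sim P_{\rm new}$ be independent of $z_2,\dots,z_Q$; it may depend on $z_1$. Fix $\eta>0$. Then $Y$ is very likely $(M,\kappa)$-covered, where*

$$(M,\kappa)=\big(e^{n(E_1+\eta)},\,e^{\eta n}\big)\ \text{ if }\alpha\le C,\qquad (M,\kappa)=\big(Kn,\,Kn^{3/2}\big)\ \text{ if }\alpha>C.$$

*Proof.* Consider $n+1$ independent Gaussian states with covariance $vI$. Given all states except the $i$th, $i\ge1$, the distance from row $i$ of $Z_F$ to the span of the other rows is the absolute value of a Gaussian of variance $v$. It is below $s$ with probability at most $s/\sqrt v$. The squared Frobenius norm of $Z_F^{-1}$ is the sum of the inverse squares of these distances. Hence

$$\Pr(\|Z_F^{-1}\|>\kappa)\le n^{3/2}/(\kappa\sqrt v). \tag{6}$$

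If $\alpha=0$, take $F=(2,\dots,n+2)$. By (6) it is very likely an $e^{\eta n}$-frame. By (4) with $v=1$, very likely all its members have $\ell(z_q,Y)\ge e^{-n(E_1+\eta/2)}$. Since $Q\le e^{\eta n/2}$, (5) holds.

Now let $\alpha>0$. If $\alpha>C$, put $v=v_*$ and $M_0=1$. Otherwise put $M_0=e^{n(E_1+\eta/2)}$, and take $v>v_\alpha$ so close to $v_\alpha$ that $r(v)-C+d(v)<E_1+\eta/2$. In both cases $r(v)<\alpha$. Set

$$\lambda=e^{n(r(v)+\alpha)/2},\qquad \mathcal G_y=\{z:\ w_v(z,y)\le\lambda,\ \ w_v(z,y)\le M_0\,\ell(z,y)\}.$$

By (4) and Markov's inequality, very likely $\mu_{v,Y}(\mathcal G_Y)\ge1-\frac1{4(n+1)}$. Fix such a value $Y=y$.

Using independent coins, accept each patient $q\ge2$ with probability $a_q=w_v(z_q,y)\mathbf 1_{\mathcal G_y}(z_q)/\lambda$. Over the states and the coins, the number accepted is binomial with mean $(1-o(1))Q/\lambda$, which is exponentially large. Given the accepted indices, their states are i.i.d. with law $\mu_{v,y}(\cdot\mid\mathcal G_y)$.

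Split the accepted patients, in order, into groups of $n+1$, and discard any remainder. Put $\kappa_0=4n^{3/2}/\sqrt v$. Since $\mu_{v,y}(\mathcal G_y)^{n+1}\ge3/4$, (6) shows that the groups are independently $\kappa_0$-frames with probability at least $2/3$. Call the procedure successful if at least $N_0=Q/(4\lambda(n+1))$ groups are $\kappa_0$-frames. By Chernoff's bound, success is very likely. So very likely the states are such that success has probability at least $1/2$ over the coins.

For such states, condition the coins on success and choose $F$ uniformly among the groups that are $\kappa_0$-frames. Then

$$\Pr(q\in F)\le 2a_q/N_0\le8(n+1)M_0\,\ell(z_q,y)/Q .$$

This gives the stated parameters. □

Let $u(y)=1-\max_qp(q\mid y)$. The next lemma uses standard calculations for the random energy model [Derrida, 1981, Merhav, 2010] and for soft covering [Han and Verdú, 1993].

**Lemma 2.** *Fix $\eta>0$. For a typical cohort the following events are very likely, where (i)–(iii) assume $\alpha<C$.*

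*(i) $L\le e^{-n(E_1-\eta)}$, under $P_{\rm new}$.*

*(ii) $u\le e^{-n(E_2-\eta)}$, under $P_{\rm old}$.*

*(iii) $u\ge e^{-\eta n}$, under $P_{\rm new}$.*

*(iv) $L\le\Gamma$, under both laws, where $\Gamma=e^{n(C-\alpha+\eta)}$ if $\alpha\le C$ and $\Gamma=4$ if $\alpha>C$.*

*Proof.* It suffices to work with a random cohort. By symmetry, a draw from $P_{\rm old}$ may be taken to be $Y=z_1+\sigma G$. It has law $P_{\rm new}$ and is independent of $z_2,\dots,z_Q$. By (4) with $v=v_*$, $\log\ell(z_1,Y)$ concentrates at $nC$.

Let $\alpha<C$, and choose $v\in(v_*,v_\alpha)$ with $d(v)>E_2-\eta/2$. Then $r(v)>\alpha$, and $0<t<1$ in (3). By (3) and (4), $\log\Psi(Y)$ has mean $n[t(C-d(v))-r(v)]$. So very likely $Q\Psi(Y)\le e^{-cn}e^{nt(C-d(v))}$. Let $I$ be a fixed set of patients whose states are independent of $Y$. The inequality $(\sum x_q)^t\le\sum x_q^t$ gives

$$\Pr\Big(\sum_{q\in I}\ell(z_q,Y)>e^{n(C-d(v))}\ \Big|\ Y\Big)\le Q\Psi(Y)\,e^{-nt(C-d(v))}.$$

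Thus very likely this sum is at most $e^{n(C-E_2+\eta/2)}$. For (i), let $I$ be the whole cohort and divide by $Q$. For (ii), take $I=\{2,\dots,Q\}$ and divide by $\ell(z_1,Y)\ge e^{n(C-\eta/2)}$.

For (iii), apply Lemma 1 and (i) with $\eta/2$. Very likely (5) holds and $ML(y)\le e^{\eta n}$, so $\Pr(q\in F)\le e^{\eta n}p(q\mid y)$. Summing over all patients except a most probable one gives $n\le e^{\eta n}u(y)$.

For (iv), we have $P_{\rm new}(L>\Gamma)\le P_{\rm old}(L>\Gamma)$, so take $Y=z_1+\sigma G$. Suppose $\alpha\le C$. The term $\ell(z_1,Y)/Q$ is very likely at most $\Gamma/2$. The other terms of $L$ have total mean at most one, so Markov's inequality bounds them by $\Gamma/2$ as well.

Suppose $\alpha>C$, and put $\lambda=e^{n(C+\alpha)/2}$. The first term is very likely at most $\lambda/Q\le1$. By a change of measure, the terms with $q\ge2$ and $\ell(z_q,Y)>\lambda$ have total mean at most $\Pr(\ell(z_1,Y)>\lambda)\le e^{-cn}$. Given $Y$, the sum of the remaining terms has mean at most one and variance at most $\lambda/Q$. These two sums are therefore very likely at most $1$ and $2$, respectively. □

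### A.2 Proof of Theorem 1

We use a rotation whose angle varies slowly. Such maps are classical in geometric rigidity [John, 1961] and in nonlinear ICA [Hyvärinen and Pajunen, 1999]. Write $y=(a,x)$ with $a\in\mathbb R^2$ and $x\in\mathbb R^{n-2}$.

**Lemma 3.** *For every $\epsilon>0$ there is $\delta'>0$, independent of $n$, with the following property. If $A,B\subset\mathbb R^n$ are at distance at least $s>0$, there is a $(1+\epsilon)$-isometry $f$ that preserves norms and volume, moves each point by at most $s$, equals the identity on $B$, and equals $H$ on $A\cap\{|a|\le\delta's\}$.*

*Proof.* By scaling, assume $s=1$. Put $\delta=\min\{1/8,\epsilon/10\}$ and $\delta'=\delta e^{-2/\delta}$. Let $A'$ be the set of $x$ such that $(a,x)\in A$ for some $|a|\le\delta$.

Take the function of $\operatorname{dist}(x,A')$ that is $1$ up to $1/8$, is $0$ from $5/8$ on, and is linear in between. Mollifying at radius $1/8$ gives a smooth $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le2$. It equals $1$ on $A'$ and vanishes at distance at least $3/4$ from $A'$. By smoothing a linear function of $\log t$, choose also $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\delta']$ and to $0$ on $[\delta,\infty)$, with $|t\psi'(t)|\le\delta$.

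Let $f$ rotate $a$ by the angle $\omega=\pi\chi(x)\psi(|a|)$ and leave $x$ fixed. Its inverse rotates by $-\omega$. In polar coordinates $f$ only shifts the angle, so it preserves norms and volume. The derivatives of $f$ and $f^{-1}$ differ from orthogonal matrices by at most $|a||\nabla\omega|\le3\pi\delta\le\epsilon$ in operator norm. Points move by at most $2\delta$. If $\omega(y)\ne0$, then $\operatorname{dist}(y,A)<3/4+2\delta\le1$, so $y\notin B$. Finally, $\omega=\pi$ on $A\cap\{|a|\le\delta'\}$. □

*Proof of Theorem 1.* Both models use the true weights $W_q=z_q/\sigma^2$ and $b_q=-|z_q|^2/2\sigma^2$. Thus $\hat p(\cdot\mid y)=p(\cdot\mid f(y))$.

(a) Let $f=0$ on $A=\{L\le e^{-n(E_1-\epsilon/2)}\}$, and let $f(y)=y$ elsewhere. By Lemma 2(i), $A$ is very likely under $P_{\rm new}$. On the other hand, $P_{\rm old}(A)=\int_AL\,dP_{\rm new}\le e^{-n(E_1-\epsilon/2)}$. The KL divergence vanishes off $A$. On $A$ it is at most

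$$\max_q\log\frac1{p(q\mid0)}\le\log Q+\frac{\Lambda^2n}{2\sigma^2}\le Kn .$$

This proves the bound on $\mathcal E$.

(b) Fix $0<\eta<\min\{\epsilon,E_2\}/4$, and put

$$A=\{u\le e^{-n(E_2-\eta)}\},\qquad B=\{u\ge e^{-n(E_2-2\eta)}\}.$$

Since $u=\min_q\sum_{q'\ne q}p(q'\mid\cdot)$, the function $\log u$ is $2\Lambda\sqrt n/\sigma^2$-Lipschitz by (2). So $A$ and $B$ are at distance at least $s=\eta\sigma^2\sqrt n/(2\Lambda)$. Take $f$ from Lemma 3.

By Lemma 2(ii) and (iii), $A$ is very likely under $P_{\rm old}$ and $B$ is very likely under $P_{\rm new}$. The event $|a|\le\delta's$ is very likely under $P_{\rm new}$. The average of $P_{\rm old}$ over cohorts is $P_{\rm new}$, so this event is also very likely under $P_{\rm old}$ for a typical cohort. This proves the two probability bounds.

The KL divergence vanishes on $B$. Let $y\notin B$. By (2), $|\log\hat p(q\mid y)-\log p(q\mid y)|\le\eta n$ for all $q$. Separating a most probable patient from the others gives

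$$\mathrm{KL}\le\eta n\,u(y)-\log\big(1-e^{\eta n}u(y)\big)\le3e^{\eta n}u(y)\le3e^{-n(E_2-3\eta)}.$$

Hence $\mathcal E\le e^{-n(E_2-\epsilon)}$.

It remains to bound $D$ from below. Let $c_0=\mathbb E\min\{1,\sigma|G|\}$ for a scalar standard Gaussian $G$. Every scalar Gaussian $V$ of variance at least $\sigma^2$ has $\mathbb E\min\{1,|V|\}\ge c_0$. In (a) this gives $D_{\rm new}\ge c_0-e^{-cn}$.

In (b), let $\gamma$ be the $(1,1)$ entry of the linear part of $\Phi$. The first coordinates of $\Phi(y)-y$ and $\Phi(Hy)-y$ depend on the first coordinate of $y$ with coefficients $\gamma-1$ and $-\gamma-1$. One of these has absolute value at least one. Conditioning on the patient's state gives $D_{\rm all}\ge(c_0-e^{-cn})/2$. □

### A.3 Proof of Theorem 2

Fix a typical cohort and any model. Define the logit errors and a local measure of their size by

$$\Delta_q(y)=\log\frac{\hat p(q\mid y)}{p(q\mid y)},\qquad \xi(y)=\frac1Q\sum_q\ell(z_q,y)\min\{1,\Delta_q(y)^2\}.$$

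The KL divergence at $y$ equals $\sum_qp(q\mid y)(e^{\Delta_q}-1-\Delta_q)$. Since $e^x-1-x\ge\frac13\min\{1,x^2\}$,

$$\int\xi\,dP_{\rm new}\le3\mathcal E. \tag{7}$$

Put $b_q'=b_q+|z_q|^2/2\sigma^2$. Up to a term independent of $q$, we have $\Delta_q(y)=W_q^\top f(y)+b_q'-z_q^\top y/\sigma^2$. A $\kappa$-frame $F$ therefore defines an affine chart

$$\Phi_F(x)=\sigma^2Z_F^{-1}\big((W_{q_i}-W_{q_0})^\top x+b'_{q_i}-b'_{q_0}\big)_{i=1}^n ,$$

for which $\Phi_F(f(y))-y=\sigma^2Z_F^{-1}(\Delta_{q_i}(y)-\Delta_{q_0}(y))_{i=1}^n$. In particular,

$$|\Phi_F(f(y))-y|\le2\sigma^2\kappa\sqrt n\,\max_{q\in F}|\Delta_q(y)|. \tag{8}$$

We glue these charts on shared simplices, as in the theory of affine rigidity [Gortler et al., 2013], along the Gaussian interpolation of Maurey and Pisier [Pisier, 1986]. Let $P$ be a law with a density with respect to $P_{\rm new}$. Draw $Y\sim P$ and $Y'\sim P_{\rm new}$ independently, put $m=\lceil\pi\Lambda n\rceil$, and set

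$$y_j=\cos\Big(\frac{j\pi}{2m}\Big)Y+\sin\Big(\frac{j\pi}{2m}\Big)Y',\qquad 0\le j\le m .$$

Given $M,\kappa,\Gamma\ge1$, let $\Omega$ be the event that $|Y|,|Y'|\le\Lambda\sqrt n$, that $\frac{dP}{dP_{\rm new}}(Y)\le\Gamma$, and that every $y_j$ is $(M,\kappa)$-covered. This event does not depend on the model.

**Lemma 4.** *Every model satisfies $D_P(f)\le K\kappa\,n^{9/2}\sqrt{M\Gamma\mathcal E}+\Pr(\Omega^c)$.*

*Proof.* Let $\Sigma(y)=\{y\}\cup\{y+n^{-1/2}e_i:1\le i\le n\}$. Let $U_y$ be the affine map that agrees with $f$ on $\Sigma(y)$. Write $\Sigma_j=\Sigma(y_j)$ and $U_j=U_{y_j}$.

*Step 1: one chart for two consecutive simplices.* On $\Omega$ we have $|y_j|\le2\Lambda\sqrt n$ and $|y_{j+1}-y_j|\le n^{-1/2}$. By (2), $\ell(z_q,y_j)\le K_0\,\ell(z_q,y)$ for all $y\in\Sigma_j\cup\Sigma_{j+1}$, where $K_0=e^{8\Lambda/\sigma^2}$. Define $S\ge0$ by

$$S^2=K_0M\sum_{j=0}^m\ \sum_{y\in\Sigma_j}\xi(y).$$

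For the random frame $F$ that covers $y_j$, inequality (5) gives

$$\mathbb E_F\sum_{y\in\Sigma_j\cup\Sigma_{j+1}}\ \sum_{q\in F}\min\{1,\Delta_q(y)^2\}\le S^2 .$$

Suppose $S<1$. Then some $\kappa$-frame has $|\Delta_q(y)|\le S$ for all pairs in this sum. By (8), its chart $\Phi_j$ satisfies

$$|\Phi_j(f(y))-y|\le\tau:=2\sigma^2\kappa\sqrt n\,S\qquad\text{for }y\in\Sigma_j\cup\Sigma_{j+1}.$$

*Step 2: gluing.* Each of the affine maps $\Phi_jU_j$ and $\Phi_jU_{j+1}$ moves the vertices of its simplex by at most $\tau$. The columns of its linear part thus differ from those of $I$ by at most $2\tau\sqrt n$. So its linear part is within $2n\tau$ of $I$, and its translation part has length at most $\tau+4\Lambda n^{3/2}\tau$. Represent affine maps by $(n+1)\times(n+1)$ matrices in homogeneous coordinates. Then

$$\|\Phi_jU_j-I\|,\ \|\Phi_jU_{j+1}-I\|\le\zeta:=7\Lambda n^{3/2}\tau .$$

Suppose also that $4m\zeta\le1$. Then both products are invertible. The factors are square, so they are invertible too; this is where we use that the encoder has $n$ outputs. The chart cancels in

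$$U_{j+1}^{-1}U_j=(\Phi_jU_{j+1})^{-1}(\Phi_jU_j),$$

and the right side is within $2\zeta/(1-\zeta)\le4\zeta$ of $I$, whatever the size of the classifier weights. Multiplying over $j$ gives

$$\|U_m^{-1}U_0-I\|\le(1+4\zeta)^m-1\le8m\zeta .$$

Since $U_0(Y)=f(Y)$ and $U_m=U_{Y'}$,

$$|U_{Y'}^{-1}(f(Y))-Y|\le8m\zeta\,(1+\Lambda\sqrt n)\le K\kappa n^{7/2}S .$$

Let $V_{y}=U_y^{-1}$ when $U_y$ is invertible, and let $V_y$ be the identity otherwise. Enlarge $K$ so that $K\kappa n^{7/2}S<1$ implies both $S<1$ and $4m\zeta\le1$. Then everywhere on $\Omega$,

$$\min\{1,\,|V_{Y'}(f(Y))-Y|\}\le K\kappa n^{7/2}S. \tag{9}$$

*Step 3: averaging.* Restricted to $\Omega$, the law of $(Y,Y')$ is at most $\Gamma\,P_{\rm new}\otimes P_{\rm new}$. By rotation invariance, the restricted law of each $y_j$ is at most $\Gamma P_{\rm new}$. Inside the ball of radius $3\Lambda\sqrt n$, a shift of length $n^{-1/2}$ changes the density of $P_{\rm new}$ by a bounded factor. So the restricted law of each vertex of $\Sigma_j$ is at most $K\Gamma P_{\rm new}$.

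There are $(m+1)(n+1)$ vertices, and (7) gives $\mathbb E[S^2\mathbf 1_\Omega]\le Kn^2M\Gamma\mathcal E$. For every value of $Y'$, the map $V_{Y'}$ is a candidate in the definition of $D_P(f)$. Taking expectations in (9) and applying Cauchy–Schwarz proves the lemma. □

*Proof of Theorem 2.* For (a), take $P=P_{\rm new}$ and $\Gamma=1$. For (b) and (c), take $P=P_{\rm all}$, whose density is $(1+L)/2$, and take $\Gamma$ from Lemma 2(iv). Take $M,\kappa$ from Lemma 1. Use $\eta=\epsilon/5$ in both lemmas.

We check that $\Omega$ is very likely for a random cohort. When $Y$ comes from $P_{\rm old}$, we may assume by symmetry that it comes from patient $1$. In every case, each $y_j$ then has law $P_{\rm new}$ and is independent of $z_2,\dots,z_Q$. Lemma 1, Lemma 2(iv), the norm bounds and a union bound over $j$ show that $\Omega$ is very likely. Hence $\Pr(\Omega^c)\le e^{-cn}$ for a typical cohort.

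In (a), $\kappa^2M\Gamma\mathcal E\le e^{n(3\eta-\epsilon)}$. In (b), the identity $E_2=E_1+C-\alpha$ gives $\kappa^2M\Gamma\mathcal E\le e^{n(4\eta-\epsilon)}$. In (c), $K\kappa n^{9/2}\sqrt{M\Gamma}\le Kn^{13/2}\le n^7$. Lemma 4 now gives all three claims. □

### A.4 Greedy1 can have linear regret

*Proof of Corollary 1.* The map $f$ preserves norms, so $|f(y)-Hy|$ and $|f(y)-y|$ are at most $2|y|$. Under both $P_{\rm old}$ and $P_{\rm new}$, the mean of $|y|^4$ is at most $Kn^2$. Theorem 1(b), Jensen's inequality and Cauchy–Schwarz give

$$\frac1Q\sum_q|\bar f(z_q)-Hz_q|^2\le e^{-cn},\qquad \mathbb E|\bar f(Z)-Z|^2\le e^{-cn}, \tag{10}$$

where $Z$ is the state of a new patient.

Let $\mathbf Z$ and $\mathbf F$ have rows $z_q^\top/\sqrt Q$ and $\bar f(z_q)^\top/\sqrt Q$. The formula for the mean of an inverse Wishart matrix gives

$$\mathbb E\operatorname{tr}(\mathbf Z^\top\mathbf Z)^{-1}=\frac{nQ}{Q-n-1}\le n(n+2).$$

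So for a typical cohort, the least singular value of $\mathbf Z$ is at least $n^{-2}$. By (10), $\|\mathbf F-\mathbf ZH\|\le e^{-cn}$. Hence $\mathbf F$ has full column rank, and its pseudoinverse satisfies $\|\mathbf F^+\|\le2n^2$.

The least-squares fits are $\hat\theta_\pm=\pm\hat\theta$, with $\hat\theta=\mathbf F^+\mathbf Ze_1$. The candidate $-e_1$ has residual $\mathbf Ze_1+\mathbf Fe_1=(\mathbf F-\mathbf ZH)e_1$, which proves the claim about residuals. Moreover,

$$|\hat\theta+e_1|=|\mathbf F^+(\mathbf F-\mathbf ZH)e_1|\le e^{-cn}.$$

With (10), this gives $\mathbb E|\hat\theta^\top\bar f(Z)+e_1^\top Z|\le e^{-cn}$. Since $e_1^\top Z$ has a bounded density, $\hat\theta^\top\bar f(Z)$ and $e_1^\top Z$ very likely have strictly opposite signs. For every such state, the running average of the features converges almost surely to $\bar f(Z)$. From some round on, Greedy1 therefore plays the worse arm and loses $2|e_1^\top Z|$ per round. □

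### A.5 Proof of Theorem 3

*Proof.* (a) Put

$$A=\{|y|\le\Lambda\sqrt n,\ L\le e^{-n(E_1-\epsilon/4)}\},\qquad B=\{L\ge e^{-n(E_1-\epsilon/2)}\}.$$

By (2), $\log L$ is $4\Lambda\sqrt n/\sigma^2$-Lipschitz on the ball of radius $3\Lambda\sqrt n$. So $A$ and $B$ are at distance at least $c\sqrt n$. Lemma 3 and Lemma 2(i) give a $(1+\epsilon)$-isometry $f$ that is the identity on $B$ and very likely equals $H$ under $P_{\rm new}$. The two mixings are $g=\mathrm{id}$ and $g'=f^{-1}$.

Couple the logs by using the same noise and treatments under both mixings. The logs agree unless some latent measurement lies outside $B$. This has probability at most $NP_{\rm old}(B^c)\le e^{-\epsilon n/2}$.

Give the new patient state $Z$ and noise $G_t$ under $g$, and state $HZ$ and noise $HG_t$ under $g'$. Both have the required law. The contexts are $Y_t$ and $f^{-1}(HY_t)$, and they all agree with probability at least $1-Te^{-cn}$.

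The rule thus receives the same input under both mixings with probability $1-o(1)$, while the better arms are opposite. Its two error probabilities sum to at least $1-o(1)$.

(b) Let $g,g'$ be the candidates, and put $f=(g')^{-1}\circ g$. Let $J,J'$ be the laws of $(q,g^{-1}(X))$ under the two mixings, for a uniformly chosen cohort patient $q$. Let $\mathsf h^2=\int(\sqrt{dJ}-\sqrt{dJ'})^2$. This is the average over patients of their squared Hellinger distances $\mathsf h_q^2$. The Hellinger affinity of the logged contexts is

$$\prod_q(1-\mathsf h_q^2/2)^{T_o}\le e^{-N\mathsf h^2/2}.$$

If $\mathsf h^2\ge e^{-n(E_1+\epsilon/2)}$, the affinity tends to zero. The likelihood-ratio test then finds the mixing with probability $1-o(1)$, and we decode contexts with its inverse.

Otherwise, decode with $(g')^{-1}$. This is exact under $g'$, and it returns $f(Y_t)$ under $g$. Consider the model formed by $f$ and the true weights. Its prediction $p(\cdot\mid f(y))$ is the posterior of the label under $J'$. Let $J''$ have this posterior and the marginal $P_{\rm old}$. The Hellinger distance between $J'$ and $J''$ equals that between their marginals, which is at most $\mathsf h$. So $J''$ is within $2\mathsf h$ of $J$. Since $\min\{1,x^2\}\le7(e^{x/2}-1)^2$, we obtain $\int\xi\,dP_{\rm new}\le28\mathsf h^2$.

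With the true weights, every chart $\Phi_F$ is the identity. At an $(M,\kappa)$-covered point, (5) and (8) therefore give

$$\min\{1,|f(y)-y|\}\le K\kappa\sqrt{nM\xi(y)} .$$

Lemma 1 with $\eta=\epsilon/8$ now yields $\int\min\{1,|f(y)-y|\}\,dP_{\rm new}\le e^{-cn}$.

In both cases, with probability $1-o(1)$, all $T$ decoded contexts are within $e^{-cn}$ of the corresponding $Y_t$. Recommend the arm given by the sign of the first coordinate of their average. Since $T\to\infty$, this is the better arm with probability $1-o(1)$. □
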